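\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cR{\mathcal{R}}
\def\cG{\mathcal{G}}
\def\cW{\mathcal{W}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\tr{\mathrm{tr}\,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Sharp thresholds for the equivalence of high-dimensional regression and the normal means model via the square-root loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when linear regression with $m$ Gaussian measurements can be replaced by the normal means model in every decision problem, that is, in the sense of Le Cam. For $s$-sparse vectors in $\R^n$ and an isotropic design, the answer depends on $D=s\log(en/s)$ and has three thresholds. The two models are asymptotically equivalent if and only if $D=o(m^{1/2})$, whether or not the noise level is known. At a known noise level, the regression data can be converted into a normal means observation of full precision if and only if $D=o(m^{2/3})$, and with a vanishing relative loss of precision if and only if $D=o(m)$. The last two statements hold for every star-shaped parameter set and every known design covariance, with $D$ replaced by a local entropy. The conversion consists of two gradient steps on the square-root loss. The lower bounds apply to all procedures, convex or nonconvex.
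\end{abstract}

\section{Introduction}
Many problems in statistics and signal processing come down to recovering a structured vector from a few noisy linear measurements. The usual formulation is the regression model
\begin{equation}\label{eq:reg}
b=X\beta+\varsigma\varepsilon,\qquad \beta\in\Theta\subseteq\R^n,
\end{equation}
where $X\in\R^{m\times n}$, $\varepsilon\sim N(0,I_m)$ is independent of $X$, and $n$ may far exceed $m$. We take the rows of $X$ to be independent $N(0,\Sigma)$ vectors with a known $\Sigma\succ0$. Replacing $X$ by $X\Sigma^{-1/2}$ and $\Theta$ by $\Sigma^{1/2}\Theta$, we assume from now on that $\Sigma=I_n$. The benchmark for \eqref{eq:reg} is the normal means model
\begin{equation}\label{eq:seq}
Y=\beta+\frac{\varsigma}{\sqrt m}Z,\qquad Z\sim N(0,I_n),
\end{equation}
to which \eqref{eq:reg} would reduce if $X^TX$ were equal to its mean. Estimation, selection and multiple testing are far better understood in \eqref{eq:seq} than in \eqref{eq:reg}.

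Several refinements of the Lasso \cite{Tib} can be read as attempts to reach this benchmark. The square-root Lasso of Belloni, Chernozhukov and Wang \cite{BCW} uses the loss $\|X\beta-b\|$, whose gradient at the true vector has a law free of $\varsigma$. The SCAD and MCP regularizers \cite{FanLi,Zhang} are modelled on thresholding rules that leave large entries of $Y$ unbiased. Tang, Wang, Sun and Toh \cite{TWST} combined the two ideas. They gave an efficient algorithm for the resulting nonconvex problem and an oracle inequality for its convex first stage. This leaves a more basic question. How far can any method, with or without knowledge of $\varsigma$, turn \eqref{eq:reg} into \eqref{eq:seq}?

The available answers concern particular estimators and particular functionals. Coordinates of the debiased Lasso are asymptotically normal for $s$-sparse vectors when $s\log n=o(\sqrt m)$ \cite{ZZ}. For a known $\Sigma$, this condition was relaxed by Javanmard and Montanari \cite{JM}, and then to $s\log(n/s)=o(m)$ by Bellec and Zhang \cite{BZ22}; see \cite{BZ23} for general convex penalties. When $m$ and $n$ are proportional, Lipschitz functions of the Lasso behave as in a normal means model with inflated noise \cite{BM,CMW}. On the other hand, Ingster, Tsybakov and Verzelen \cite{ITV} found that the detection boundaries of \eqref{eq:reg} and \eqref{eq:seq} can differ.

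A comparison that covers all procedures and all bounded losses is given by Le Cam's deficiency \cite{LeCam}. Brown and Low \cite{BL} proved that nonparametric regression is equivalent in this sense to a white noise model when the smoothness exceeds $1/2$, and equivalence fails at $1/2$ \cite{BrZ}. Random designs, unknown variances and functional regression were treated in \cite{BCLZ,Reiss}, \cite{Carter} and \cite{Meister}, respectively. These results rest on approximating the parameter in a fixed linear space of low dimension, and no such space exists for sparse vectors. To our knowledge, the range of equivalence for sparse regression has not been determined before.

In this paper, we determine this range, and we show that the two directions of the comparison break down at different points. Let $d$ be the effective dimension of $\Theta$, defined in Section 2. For $s$-sparse vectors it is of order $\min\{s\log(en/s),m\}$. Our results for a known $\varsigma$ are as follows.
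\begin{enumerate}[(i)]
\item For every star-shaped $\Theta$, the model \eqref{eq:seq} can be simulated from \eqref{eq:reg} with vanishing error in total variation if and only if $d=o(m^{2/3})$. Beyond this point, the number of observations that must be given up is exactly of order $d$ (Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:star}).
\item For every star-shaped $\Theta$, the two models are equivalent if $d=o(m^{1/2})$. For sparse vectors this condition is also necessary, including the logarithm, for all $1\le s\le n$ (Theorem \ref{thm:sparse}).
\end{enumerate}
Between the two thresholds, sparse regression is therefore strictly more informative than its benchmark. Above the second one, neither model can simulate the other. For sparse vectors we also prove that an unknown noise level does not move the threshold of equivalence (Theorem \ref{thm:unknown}).

The positive results follow from the exact law of the gradient of the square-root loss. Most of the work lies in the two converses. For the first, we show that a regression observation carries less mutual information than a direct one, by about a quarter of the squared Bayes risk, and we turn this gap into a decision problem. For the second, we show that regression creates dependence between the coordinates of the posterior that no randomization of $Y$ can imitate.

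\section{Preliminary}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Limits are taken as $m\to\infty$, and $n$, $s$ and $\Theta$ may depend on $m$. For a matrix, $\|\cdot\|$ is the operator norm. We write $\TV(P,Q)=\sup_E|P(E)-Q(E)|$, and $\KL$ for the Kullback--Leibler divergence. For $y\ge0$, both divergences between $N(0,I_k)$ and $N(0,(1+y)I_k)$ are at most $ky^2/4$. Pinsker's inequality gives
\begin{equation}\label{eq:tv}
\TV\big(N(0,I_k),N(0,(1+y)I_k)\big)\le\sqrt k\,y,\qquad \TV\big(N(z,I_k),N(z',I_k)\big)\le\|z-z'\|.
\end{equation}
We also use Fano's inequality and the Gaussian Poincar\'e inequality $\mathrm{Var} f(Z)\le\E\|\nabla f(Z)\|^2$; see \cite{BLM}.

\begin{definition}
Let $\mathcal E=(P_\beta)_{\beta\in\Theta}$ and $\mathcal F=(Q_\beta)_{\beta\in\Theta}$ be two experiments. The deficiency and the Le Cam distance are
\[
\delta(\mathcal E,\mathcal F):=\inf_{\mathcal K}\sup_{\beta\in\Theta}\TV(\mathcal KP_\beta,Q_\beta),\qquad
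\Delta(\mathcal E,\mathcal F):=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\},
\]
where $\mathcal K$ ranges over Markov kernels that do not depend on $\beta$.
\end{definition}

Thus, for any loss with values in $[0,1]$, every risk function attainable in $\mathcal F$ is attainable in $\mathcal E$ up to $\delta(\mathcal E,\mathcal F)$. The deficiency satisfies the triangle inequality and does not increase when $\Theta$ is replaced by a subset. If $\beta$ is drawn from a prior and $E$ is an event concerning $\beta$ and the observation of $\mathcal F$, then
\begin{equation}\label{eq:test}
\delta(\mathcal E,\mathcal F)\ge \P_{\mathcal F}(E)-\sup_{\mathcal K}\P_{\mathcal K\mathcal E}(E)-\P(\beta\notin\Theta).
\end{equation}

Until Section 6 we set $\varsigma=1$. Let $\cR_m$ be the experiment of observing $(X,b)$ in \eqref{eq:reg}. Let $\cG_t$ be the experiment of observing $Y\sim N(\beta,I_n/t)$; we call $t$ its precision, and we let $\cG_t$ be uninformative if $t\le0$. By sufficiency, $\cG_t\otimes\cG_{t'}$ is equivalent to $\cG_{t+t'}$. Deficiencies between these experiments are unchanged by rigid motions of $\Theta$, and by deleting coordinates that vanish on $\Theta$.

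The set $\Theta$ is star-shaped if it contains the segments from some fixed point to all of its points. Convex sets and cones are examples. A set is $\epsilon$-separated if its points are at mutual distances at least $\epsilon$.

\begin{definition}
Let $H(\epsilon)$ be the logarithm of the largest cardinality of an $\epsilon/2$-separated subset of $\Theta$ that lies in a closed ball of radius $\epsilon$. The effective dimension of $\Theta$ is
\[
d:=\min\Big\{m,\ \inf\{y\ge1\mid H(\sqrt{y/m})\le y\}\Big\}.
\]
\end{definition}

This is the local entropy that governs minimax rates \cite{Birge,LeCam,PN}. If $\Theta$ is star-shaped, shrinking towards its centre shows that $H$ is nonincreasing. Hence
\begin{equation}\label{eq:H}
H(\epsilon)\le d\ \text{ if }\epsilon^2>d/m\text{ and }d<m,\qquad H(\epsilon)\ge d\ \text{ if }\epsilon^2<d/m\text{ and }d>1.
\end{equation}
For the cone $\Theta_s$ of vectors with at most $s$ nonzero entries, $H$ is constant. The volume and Varshamov--Gilbert bounds show that it is of order
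\[
D:=s\log(en/s).
\]
The following lemma supplies a pilot estimator. It is of a classical type, and we prove it in the appendix because $\Theta$ may be unbounded.

\begin{lemma}\label{lem:pilot}
There is an absolute constant $C_0$ with the following property. Let $\Theta$ be star-shaped, $d\le m/(4C_0)$ and $m/4\le k\le m$. In each of $\cR_k$ and $\cG_k$ there is an estimator $\hat\beta$ such that
\[
\sup_{\beta\in\Theta}\P\big(m\|\hat\beta-\beta\|^2>y\big)\le2e^{-cy},\qquad C_0d\le y\le m.
\]
\end{lemma}

\section{The square-root transform of the regression data}
In this section, we construct the kernels. Consider a block $(X,b)$ of $k\ge2$ observations and a vector $\hat\beta$ that is fixed, or independent of the block. Put
\begin{equation}\label{eq:SV}
S:=\|b-X\hat\beta\|,\qquad u:=\frac{b-X\hat\beta}{S},\qquad V:=X^Tu,\qquad M:=O_u^TX,
\end{equation}
where the columns of $O_u\in\R^{k\times(k-1)}$ are a measurably chosen orthonormal basis of $u^\perp$. Here $S$ is the square-root loss at $\hat\beta$ and $-V$ is its gradient. Nothing is lost in \eqref{eq:SV}, because $X=uV^T+O_uM$ and $b=X\hat\beta+Su$.

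\begin{lemma}\label{lem:law}
Let $h=\beta-\hat\beta$, $\omega^2=1+\|h\|^2$ and $\Lambda=I_n-hh^T/\omega^2$. Given $\hat\beta$, the variables $u$, $M$ and $(S,V)$ are independent. The vector $u$ is uniform on the sphere, the rows of $M$ are independent $N(0,\Lambda)$, and
\[
S^2\sim\omega^2\chi^2_k,\qquad V\mid S\sim N(Sh/\omega^2,\Lambda).
\]
If $\|h\|\le1$, then the following statements hold.
\begin{enumerate}[(a)]
\item Replacing the conditional law of $V$ by $N(\sqrt k\,h,I_n)$ changes the joint law by at most $C(\|h\|+\sqrt k\|h\|^3)$ in total variation.
\item Replacing in addition the law of $(S,M)$ by its law at $h=0$ changes it by at most $2\sqrt k\|h\|^2$ more.
\end{enumerate}
\end{lemma}
\begin{proof}
The residual $e=Xh+\varepsilon$ has law $N(0,\omega^2I_k)$. By Gaussian conditioning, $X=eh^T/\omega^2+G$, where $G$ is independent of $e$ and has independent $N(0,\Lambda)$ rows. Then $V=Sh/\omega^2+G^Tu$ and $M=O_u^TG$, which gives the joint law. The matrix $\Lambda$ has eigenvalue $\omega^{-2}$ along $h$ and is the identity on $h^\perp$. Moreover, $\E|S/\omega^2-\sqrt k|\le\sqrt2+\sqrt k\|h\|^2$. Both bounds now follow from \eqref{eq:tv}.
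\end{proof}

The errors $\sqrt k\|h\|^3$ and $\sqrt k\|h\|^2$ account for the two thresholds. To avoid wasting observations on the pilot, we use the two-step localization of Nussbaum \cite{Nuss}. The cap on the step length below shrinks the output towards the pilot when the data are slightly too noisy, as in sample amplification \cite{AGHSV}.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Algorithm SRT} (square-root transform) with input $(X,b)$ and a precision $0<t\le m$. Split the rows into blocks of sizes $k_1=\lfloor m/2\rfloor$ and $k_2=m-k_1$, and put $t_i=tk_i/m$.
\begin{description}
\item[Step 1.] Compute a pilot $\hat\beta$ from block 1 and set $i=2$.
\item[Step 2.] Compute $S$ and $V$ from block $i$ by \eqref{eq:SV}. With a fresh $Z_i\sim N(0,I_n)$, set
\[
\tau=\min\{S/k_i,\ t_i^{-1/2}\},\qquad Y_i=\hat\beta+\tau V+(t_i^{-1}-\tau^2)^{1/2}Z_i .
\]
\item[Step 3.] Compute a new pilot $\hat\beta$ from $Y_2$ alone, and carry out Step 2 with $i=1$.
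\item[Step 4.] Output $Y=(t_1Y_1+t_2Y_2)/t$.
\end{description}}}
\bigskip

\begin{theorem}\label{thm:upper}
For every star-shaped $\Theta\subseteq\R^n$,
\[
\Delta(\cR_m,\cG_m)\le\frac{Cd}{\sqrt m},\qquad
\delta(\cR_m,\cG_m)\le C\Big(\sqrt{\frac dm}+\frac{d^{3/2}}m\Big),\qquad
\delta(\cR_m,\cG_{m-C_0d})\le C\sqrt{\frac dm}.
\]
\end{theorem}
\begin{proof}
We may assume that $d\le m/(4C_0)$, since the bounds are otherwise trivial. For $3m/4\le t\le m$, consider the chain
\begin{equation}\label{eq:chain}
\cR_{k_1}\otimes\cR_{k_2},\qquad \cR_{k_1}\otimes\cG_{t_2},\qquad \cG_{t_1}\otimes\cG_{t_2}.
\end{equation}
Neighbouring experiments share one factor. We compute the pilot of Lemma \ref{lem:pilot} from that factor and argue conditionally on it. The event $\|h\|>1$ has probability at most $2e^{-cm}$, which is absorbed by each of the bounds.

Let first $t=m$. After the two replacements in Lemma \ref{lem:law}, the block $(u,S,V,M)$ consists of an observation $\hat\beta+V/\sqrt{k_i}$ of $\cG_{k_i}$ and independent variables of known law. These variables can be discarded or simulated. Hence neighbours in \eqref{eq:chain} are within Le Cam distance
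\[
C\sup_\beta\E\min\{1,\|h\|+\sqrt m\|h\|^2\}\le Cd/\sqrt m .
\]
This proves the first bound.

For the other two we analyze Step 2. Given $S$, the vector $Y_i$ is Gaussian with mean $\beta+(\tau S/\omega^2-1)h$ and covariance $t_i^{-1}I_n-\tau^2hh^T/\omega^2$. Its variance along $h$ lies between $1/(t_i\omega^2)$ and $1/t_i$. Put $\xi=S/(\omega\sqrt{k_i})$ and $\alpha=\sqrt{m/t}/\omega$. Then $\tau S/\omega^2=\min\{\xi^2,\alpha\xi\}$, so that
\[
|\tau S/\omega^2-1|\le|\xi^2-1|+|\xi-1|+(1-\alpha)_+ .
\]
The first two terms have expectation at most $\sqrt{2/k_i}$ each. Since $m/t\ge1+(m-t)/m$, the third is at most $(\|h\|^2-(m-t)/m)_+$. By \eqref{eq:tv}, on $\|h\|\le1$ the conditional law of $Y_i$ given the shared factor is within
\[
C\|h\|\Big(1+\frac{(m\|h\|^2-(m-t))_+}{\sqrt m}\Big)
\]
of $N(\beta,I_n/t_i)$. Integrating with Lemma \ref{lem:pilot}, for $t=m$ and for $t=m-C_0d$, completes the proof.
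\end{proof}

\begin{remark}
The bounds concern the law of the whole vector $Y$, and they depend on $n$ only through $d$. Any guarantee for a bounded loss in \eqref{eq:seq} therefore passes to regression with this additive error. Examples are the false discovery rate of a multiple testing rule, the coverage of a confidence set of any shape, and the probability that SCAD or MCP thresholding selects a given model.
\end{remark}

\section{The information lost by a random design}
We now show that the last two bounds of Theorem \ref{thm:upper} give the correct thresholds for every star-shaped set. For a prior $\nu$, let $\mathsf I_\nu(\mathcal E)$ be the mutual information between $\beta\sim\nu$ and the observation of $\mathcal E$. We need two lemmas. The first compares single observations.

\begin{lemma}\label{lem:one}
Let $\nu$ be supported in a ball of radius $\epsilon\le1/2$ and have covariance matrix $\Gamma$. Then
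\[
\mathsf I_\nu(\cG_1)-\mathsf I_\nu(\cR_1)\ge\tfrac14(\tr\Gamma)^2-5\epsilon^6 .
\]
\end{lemma}

The second is obtained by exchanging the observations one at a time. Related increments and interpolations were used for product priors in \cite{RP,BMDK}. Both lemmas are proved in the appendix.

\begin{lemma}\label{lem:gap}
Let $4\le d\le m$ and put
\begin{equation}\label{eq:par}
\epsilon^2=2^{-16}d/m,\qquad t=m-2^{-13}m\epsilon^2,\qquad g=2^{-14}m\epsilon^4 .
\end{equation}
Let $\nu$ be uniform on an $\epsilon/2$-separated set of at least $e^{d/2}$ points in a ball of radius $\epsilon$. Then $\mathsf I_\nu(\cG_t)\ge\mathsf I_\nu(\cR_m)+g$.
\end{lemma}

A gap in mutual information does not by itself bound the deficiency. The gap $g$ is of order $d^2/m$, and it must be compared with the fluctuations of the log-likelihood, which are of order $\sqrt d$. The two balance at $d=m^{2/3}$.

\begin{theorem}\label{thm:lower}
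For every star-shaped $\Theta\subseteq\R^n$, with $c_0=2^{-29}$,
\[
\delta(\cR_m,\cG_{m-c_0d})\ge\max\Big\{1-\frac{Cm^2}{d^3},\ \ c\min\Big\{1,\frac{d^3}{m^2}\Big\}-2e^{-cd^2/m}\Big\}.
\]
\end{theorem}
\begin{proof}
The claim is trivial if $d<4$. Otherwise use the notation \eqref{eq:par}, so that $t=m-c_0d$. By \eqref{eq:H}, $\Theta$ contains an $\epsilon/2$-separated set $F$ of at least $e^d$ points in a ball of radius $\epsilon$. We move the centre of this ball to the origin. Let $\pi$ be uniform on $F$. Denote the laws in $\cR_m$ and $\cG_t$ by $P_\beta$ and $Q_\beta$, and their mixtures by $P_\pi$ and $Q_\pi$. Put
\[
K^R_\beta=\KL(P_\beta\|P_\pi),\quad K^G_\beta=\KL(Q_\beta\|Q_\pi),\quad
U^R=\log\frac{dP_\beta}{dP_\pi}-K^R_\beta,\quad U^G=\log\frac{dQ_\beta}{dQ_\pi}-K^G_\beta .
\]

We first show that the gap is present at nearly every point. Let $B=\{\beta\in F\mid K^G_\beta<K^R_\beta+g/2\}$, and suppose that $\pi(B)\ge e^{-g/2}$. Since $g\le d$, Lemma \ref{lem:gap} applies to the uniform law $\nu$ on $B$. The mixture $Q_\nu$ minimizes $\E_\nu\KL(Q_\beta\|\cdot)$, and $P_\pi\ge\pi(B)P_\nu$. Therefore
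\[
\E_\nu K^G_\beta\ge\mathsf I_\nu(\cG_t)\ge\mathsf I_\nu(\cR_m)+g\ge\E_\nu K^R_\beta+\log\pi(B)+g\ge\E_\nu K^R_\beta+g/2 .
\]
This contradicts the definition of $B$. Hence $\pi(B)<e^{-g/2}$.

Next we bound the fluctuations. Let $\beta\sim\pi$, and let $\beta'$ be an independent draw from the posterior. Both $U^R$ and $U^G$ are centred given $\beta$. The gradient of $U^G$ with respect to the standard Gaussian noise is the posterior mean of $\sqrt t(\beta-\beta')$, where $\beta$ is held fixed. The gradients of $U^R$ with respect to $\varepsilon$ and $X$ are likewise the posterior means of $X(\beta-\beta')$ and $(b-X\beta')(\beta-\beta')^T$. The triple $(\beta',X,b)$ has the same law as $(\beta,X,b)$. So $\E\|X(\beta-\beta')\|^2\le4m\epsilon^2$ and $\E\|b-X\beta'\|^2=m$, while $\|\beta-\beta'\|\le2\epsilon$. The Poincar\'e and Jensen inequalities give
\begin{equation}\label{eq:var}
\E(U^G)^2\le\sigma^2,\qquad\E(U^R)^2\le\sigma^2,\qquad \sigma^2:=8m\epsilon^2 .
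\end{equation}

We now construct the decision problem, in the manner of the converses of channel coding \cite{VH}. For $x\in\R$ and $Y\in\R^n$, define the list
\[
\mathcal L_x(Y)=\Big\{\beta\in F\ \Big|\ \log\frac{dQ_\beta}{dQ_\pi}(Y)\ge K^G_\beta+x\Big\}.
\]
The likelihood ratios average to one, so for every $Y$
\begin{equation}\label{eq:list}
\sum_{\beta\in\mathcal L_x(Y)}\pi(\beta)e^{K^G_\beta+x}\le1 .
\end{equation}
In $\cG_t$ the list contains the true vector with probability $\P(U^G\ge x)$. Suppose instead that $Y$ is produced from $(X,b)$ by an arbitrary kernel. Changing the measure from $P_\beta$ to $P_\pi$ and using \eqref{eq:list}, we get
\[
\P\big(\beta\in\mathcal L_x(Y)\setminus B,\ U^R\le x+g/4\big)\le\E\sum_{\beta\in\mathcal L_x(Y)\setminus B}\pi(\beta)e^{K^R_\beta+x+g/4}\le e^{-g/4}.
\]
With $\delta'=\delta(\cR_m,\cG_t)+2e^{-g/4}$, it follows from \eqref{eq:test} that
\begin{equation}\label{eq:dom}
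\P(U^G\ge x)\le\P(U^R>x+g/4)+\delta',\qquad\forall\,x\in\R .
\end{equation}

Taking $x=-g/8$ and using \eqref{eq:var} gives $\delta'\ge1-128\sigma^2/g^2$. For the other bound, integrate \eqref{eq:dom} over $[-y,y]$ with $y=\max\{g,8\sigma^2/g\}$. The inequality $(z-y')_+\le z^2/(4y')$ for $y'>0$ yields
\[
y-\frac{\sigma^2}{4y}\le y-\frac g4+\frac{\sigma^2}{3y}+2y\delta' .
\]
Thus $\delta'\ge g/(16y)$. Finally, $g$ is a constant multiple of $d^2/m$, $g^2/\sigma^2$ is a constant multiple of $d^3/m^2$, and $e^{-g/4}\le C/g^2\le Cm^2/d^3$. This proves both bounds.
\end{proof}

Since $\delta(\cR_m,\cG_t)$ is nondecreasing in $t$, Theorems \ref{thm:upper} and \ref{thm:lower} give the following characterization.

\begin{theorem}\label{thm:star}
Let $\Theta$ range over any sequence of star-shaped sets, in any dimensions.
\begin{enumerate}[(a)]
\item $\delta(\cR_m,\cG_m)\to0$ if and only if $d=o(m^{2/3})$. If $d/m^{2/3}\to\infty$, then $\delta(\cR_m,\cG_m)\to1$.
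\item There is a sequence $t=(1-o(1))m$ with $\delta(\cR_m,\cG_t)\to0$ if and only if $d=o(m)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent $2/3$ also occurs in \cite{BZ22}, as the point where the debiased Lasso needs a degrees-of-freedom adjustment. For one linear functional, that adjustment restores the benchmark law. Theorem \ref{thm:star} shows that for the whole vector no adjustment can do so uniformly on $\Theta$. This applies equally to estimators built from the nonconvex problems of \cite{TWST}, however accurately those problems are solved.
\end{remark}

\section{The threshold of equivalence for sparse vectors}
We turn to the opposite direction, in which the regression data are to be simulated from $Y$. Let
\[
\Theta_s(\rho):=\{\beta\in\Theta_s\mid\|\beta\|^2\le\rho\}.
\]
Let $\cW$ be the experiment of observing only $(S,M)$ in \eqref{eq:SV}, with $k=m$ and $\hat\beta=0$. By Lemma \ref{lem:law}(a),
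\begin{equation}\label{eq:local}
\Delta(\cR_m,\cG_m\otimes\cW)\to0\quad\text{on }\Theta_s(\rho),\qquad\text{if }\rho\le m^{-2/5}.
\end{equation}
The question is thus whether $\cW$ can be appended to $\cG_m$ at no cost. The rows of $M$ have reduced variance along $\beta$; the link between sparse regression and such negative spikes also appears in \cite{BB}. For the critical case we shall need $l$ independent copies of $\cW$, denoted by $\cW^l$. They provide a variable with law $(1+\|\beta\|^2)\chi^2_{lm}$ and a matrix, again called $M$, with
\[
N:=l(m-1)
\]
independent rows of law $N(0,I_n-\beta\beta^T/(1+\|\beta\|^2))$.

We first state two lemmas, whose proofs are in the appendix.

\begin{lemma}\label{lem:matrix}
Let $s\to\infty$, $s\le n\le s^{5/2}$ and $s\le N^{2/3}$. Let $M\in\R^{N\times n}$ have independent standard normal entries, and let $A$ be $M^TM/\sqrt N$ with its diagonal set to zero. With probability tending to one,
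\begin{equation}\label{eq:A}
A\succeq-5\sqrt n\,I_n,\qquad\|A\|^2\le C(n+n^2/N),\qquad\max_{|J|\le2s}\sum_{i,j\in J}A_{ij}^2\le32s^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:scalar}
Let the $\beta_j$ be independent, equal to $\pm a$ with probability $p/2$ each and to $0$ otherwise. Assume that $p\le1/2$, $np\to\infty$ and $ma^2=o(\log(1/p))$. For $Y\sim N(\beta,I_n/m)$, put
\[
r=npa^2,\qquad\eta(Y)=\E[\beta\mid Y],\qquad\pi_j=\P(\beta_j\ne0\mid Y),\qquad\psi=\E\|\eta(Y)\|^2 .
\]
Then $\psi=o(r)$. For large $m$, the variable $\|\beta-\eta(Y)\|^2-\|\beta\|^2$ has mean $-\psi$ and variance at most $Cr^2/n$. With probability tending to one, $\sum_j\pi_j\le2np$ and $\max_j\pi_j\le pn^{1/20}$.
\end{lemma}

Part (a) of the next proposition uses only the norm of the response, which is the mechanism found in \cite{ITV}. That mechanism fails for denser vectors, whose norm can be read off from $Y$. Part (b) uses the matrix $M$ instead.

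\begin{proposition}\label{prop:append}
Let the parameter set be $\Theta_s(\rho)$, with $D\to\infty$ and $\rho\sqrt N\to\infty$.
\begin{enumerate}[(a)]
\item If $s\le n^{2/5}$ and $D\sqrt N/t\to\infty$, then $\delta(\cG_t,\cW^l)\to1$.
\item If $D\sqrt N/m\to\infty$, then $\delta(\cG_m,\cG_m\otimes\cW^l)\to1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a large integer $L$. In both parts we show that the deficiency is at least $1-C/L-o(1)$.

(a) Draw $j$ uniformly from $\{1,\dots,L\}$ and a set $J$ uniformly among those of size $s$. Let $\beta=a_j\mathbf 1_J$, where $sa_j^2=jL/\sqrt N$. By Chebyshev's inequality, the chi-square variable in $\cW^l$ identifies $j$ with probability at least $1-C/L^2$. On the other hand, $ta_j^2=o(\log n)$. Let $J'$ be an independent copy of $J$. The chi-square divergence of the law of $Y$ given $j$ from $N(0,I_n/t)$ is
\[
\E e^{ta_j^2|J\cap J'|}-1\le\Big(1+\frac sne^{ta_j^2}\Big)^s-1\to0,
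\]
where we bounded the hypergeometric moment generating function by the binomial one. So no rule based on $Y$ identifies $j$ with probability above $1/L+o(1)$, and \eqref{eq:test} applies.

(b) By (a), and by passing to subsequences, we may assume that $s>n^{2/5}$. If $s>N^{2/3}$, we restrict to a coordinate subspace and replace both $s$ and $n$ by $\lfloor N^{2/3}\rfloor$. This preserves the hypotheses, because $N\ge m-1$. The conditions of Lemma \ref{lem:matrix} then hold, and $n\le N^{5/3}$.

Take the prior of Lemma \ref{lem:scalar} with
\[
p=\frac s{2n},\qquad r=\frac L{\sqrt N},\qquad a^2=\frac{2r}s .
\]
The condition $ma^2=o(\log(1/p))$ follows from $D\sqrt N/m\to\infty$. With probability tending to one, $\beta\in\Theta_s(2r)\subseteq\Theta_s(\rho)$. For an observation $(Y',M)$ of the target experiment, let $T=\eta(Y')$ and let $A$ be formed from $M$ as in Lemma \ref{lem:matrix}. Put $y=\sqrt L\,r/\sqrt n$. Let $E$ be the event that \eqref{eq:A} holds together with
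\begin{equation}\label{eq:E}
\|\beta-T\|^2-\|\beta\|^2\le-\psi+y,\qquad(\beta-T)^TA(\beta-T)\le-Lr/2 .
\end{equation}
The first inequality says that $T$ is nearly as accurate as the Bayes rule. The second says that $A$ predicts products of the remaining errors.

We first show that $E$ is likely in the target experiment. If $\|\beta\|^2\le2r$, the divergence of the law of $M$ from the standard Gaussian law is at most $L^2$. Events of vanishing probability under the latter law thus have vanishing probability under the former, uniformly in such $\beta$. So \eqref{eq:A} holds with probability tending to one. By Lemma \ref{lem:scalar}, the first inequality in \eqref{eq:E} fails with probability at most $C/L$. For the second, let $z=\beta-T$. Since $\psi=o(r)$, both $\|z\|^2/r$ and $\langle z,\beta\rangle/r$ tend to one in probability, and $\sum_jz_j^2\beta_j^2\le a^2\|z\|^2=o_P(r^2)$. Given $(\beta,Y')$, the form $z^TAz$ has variance at most $2\|z\|^4$ and mean
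\[
-\sqrt N\,\frac{\langle z,\beta\rangle^2-\sum_jz_j^2\beta_j^2}{1+\|\beta\|^2}=-(1+o_P(1))Lr .
\]
Chebyshev's inequality now gives $\P(E)\ge1-C/L-o(1)$.

Next suppose that $(Y',M)$ is produced from $Y\sim N(\beta,I_n/m)$ by an arbitrary kernel. Write
\[
\beta-T=w+\zeta,\qquad w=\eta(Y)-T,\qquad\zeta=\beta-\eta(Y).
\]
Given $(Y,Y',M)$, the vector $\beta$ has the same law as given $Y$. Hence $w$ and $A$ are fixed, while the $\zeta_j$ are independent and centred, with variances $v_j\le a^2\pi_j$. By Lemma \ref{lem:scalar} we may restrict to those $Y$ for which
\[
\sum_j\pi_j\le s,\qquad \bar v:=\max_jv_j\le rn^{-19/20}.
\]
The same lemma gives $\|\zeta\|^2-\|\beta\|^2\ge-\psi-y$ outside an event of probability $C/L$. Outside that event, the first inequality in \eqref{eq:E} implies
\[
\|w\|^2+2\langle w,\zeta\rangle\le2y .
\]
If $\|w\|^2>4y$, this has conditional probability at most $16\bar v/\|w\|^2\le4n^{-9/20}$.

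It remains to treat the case in which $\|w\|^2\le4y$ and \eqref{eq:A} holds. Since $A$ has zero diagonal, the conditional mean of $(w+\zeta)^TA(w+\zeta)$ is $w^TAw\ge-20\sqrt L\,r$. Its conditional variance is
\[
4\sum_jv_j(Aw)_j^2+2\sum_{i,j}A_{ij}^2v_iv_j .
\]
The first term is at most $16\bar v\|A\|^2y\le C\sqrt L\,r^2(n^{-9/20}+n^{11/20}/N)=o(r^2)$. The vector $(\pi_j)$ is a convex combination of indicators of sets of size at most $s$. So by \eqref{eq:A} the second term is at most $64a^4s^2=256r^2$. For large $L$, the second inequality in \eqref{eq:E} therefore has conditional probability at most $C/L^2$. Altogether $\P(E)\le C/L+o(1)$, uniformly over kernels, and \eqref{eq:test} completes the proof.
\end{proof}

\begin{theorem}\label{thm:converse}
Suppose that $\Theta\supseteq\Theta_s(\rho)$, and let $\kappa=\min\{D/\sqrt m,\ \rho\sqrt m\}$. If $\kappa\to\infty$, then $\delta(\cG_m,\cR_m)\to1$. If $\delta(\cG_m,\cR_m)\to0$, then $\kappa\to0$.
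\end{theorem}
\begin{proof}
We may assume that $\Theta=\Theta_s(\rho)$ and $\rho\le m^{-2/5}$. The first claim follows from \eqref{eq:local} and Proposition \ref{prop:append}(b) with $l=1$.

For the second, \eqref{eq:local} gives $\delta_m:=\delta(\cG_m,\cG_m\otimes\cW)\to0$. A kernel that appends $\cW$ also returns an observation of $\cG_m$, so it can be applied again. Hence
\[
\delta(\cG_m,\cG_m\otimes\cW^l)\le l\delta_m .
\]
Choose $l\to\infty$ with $l\delta_m\to0$. If $\kappa$ stayed bounded away from zero along a subsequence, the hypotheses of Proposition \ref{prop:append}(b) would hold there, and the left side would tend to one. This is a contradiction.
\end{proof}

We can now state the full comparison for sparse vectors.

\begin{theorem}\label{thm:sparse}
Let $\Theta=\Theta_s$, where $1\le s\le n$ are arbitrary sequences, and let $D=s\log(en/s)$.
\begin{enumerate}[(a)]
\item $\Delta(\cR_m,\cG_m)\to0$ if and only if $D=o(m^{1/2})$.
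\item $\delta(\cR_m,\cG_m)\to0$ if and only if $D=o(m^{2/3})$.
\item $\delta(\cR_m,\cG_t)\to0$ for some $t=(1-o(1))m$ if and only if $D=o(m)$.
\item Suppose that $D/\sqrt m\to\infty$ and $s\le n^{2/5}$. Then $\delta(\cG_t,\cR_m)\to0$ if $t/(D\sqrt m)\to\infty$, and $\delta(\cG_t,\cR_m)\to1$ if $t/(D\sqrt m)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorems \ref{thm:upper} and \ref{thm:converse}, and parts (b) and (c) from Theorem \ref{thm:star}. For the first claim of (d), split $\cG_t$ as $\cG_{t-m}\otimes\cG_m$. By Lemma \ref{lem:pilot} with $\lceil t\rceil$ in place of $m$, the first factor gives a pilot with $\|h\|^2=O_P(D/t)=o_P(m^{-1/2})$. Lemma \ref{lem:law} then converts the second factor into $\cR_m$, as in the proof of Theorem \ref{thm:upper}. The second claim is Proposition \ref{prop:append}(a) with $l=1$, because $(S,M)$ is a function of $(X,b)$.
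\end{proof}

\begin{remark}
The conversion is far from reversible. Let $s\le n^{2/5}$ and $m^{2/3}\ll D\ll m$. Then $m$ regression observations yield $m-O(D)$ direct observations, and a loss of order $D$ is unavoidable. Producing the same $m$ regression observations requires about $D\sqrt m$ direct ones, which is much more than $m$.
\end{remark}

\begin{remark}
With $s=n$, Theorem \ref{thm:converse} applies to any set that contains a suitable Euclidean ball of some dimension. For $n_1\times n_2$ matrices of rank at most $q$, parts (a)--(c) therefore hold with $q(n_1+n_2)$ in place of $D$. For the ellipsoid $\sum_jj^{2\gamma}\beta_j^2\le1$ with $n\ge m$, the effective dimension is of order $m^{1/(2\gamma+1)}$. In that case equivalence holds if and only if $\gamma>1/2$, in agreement with the classical threshold of \cite{BL,BrZ}, while $\delta(\cR_m,\cG_m)\to0$ if and only if $\gamma>1/4$.
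\end{remark}

\section{The equivalence with an unknown noise level}
In this section, the parameter is $(\beta,\varsigma)\in\Theta_s\times(0,\infty)$, and the kernels may use neither component. Let $\cR_m^*$ be the corresponding regression experiment. The model \eqref{eq:seq} is no longer the right benchmark, because its $n$ coordinates can reveal $\varsigma$ more accurately than $m$ residuals do. We use instead the experiment $\cG_m^*$ of observing
\[
\hat\varsigma^2\sim\varsigma^2\chi^2_m/m,\qquad Y\mid\hat\varsigma\sim N(\beta,\hat\varsigma^2I_n/m).
\]
Given $\hat\varsigma$, this is a normal means model whose noise level is known exactly. Equivalence with $\cG_m^*$ thus extends the pivotal property of the square-root Lasso to all decision problems.

\begin{theorem}\label{thm:unknown}
$\Delta(\cR_m^*,\cG_m^*)\to0$ if and only if $s\log(en/s)=o(\sqrt m)$.
\end{theorem}
\begin{proof}
Assume that $D=o(\sqrt m)$. Let $S_i^2\sim\varsigma^2\chi^2_{k_i}$ and $Z_i\sim N(0,I_n)$, $i=1,2$, be independent. Consider the experiment of observing $(S_1,Y_1,S_2,Y_2)$, where
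\[
Y_i=g_i\beta+Z_i,\qquad g_2=\frac{k_2}{S_2},\qquad g_1=\Big(\frac{m^2}{S_1^2+S_2^2}-g_2^2\Big)_+^{1/2}.
\]
The ratio $S_1/S_2$ has a known law and is independent of $\hat\varsigma^2=(S_1^2+S_2^2)/m$. It determines the event $g_1>0$, whose probability tends to one. On this event $g_1^2+g_2^2=m/\hat\varsigma^2$. Then $\hat\varsigma$ and $(g_1Y_1+g_2Y_2)/(g_1^2+g_2^2)$ form an observation of $\cG_m^*$, and $(g_2Y_1-g_1Y_2)/(g_1^2+g_2^2)^{1/2}$ is an independent standard normal vector. So this experiment is asymptotically equivalent to $\cG_m^*$.

We compare it with $\cR_m^*$ along a chain like \eqref{eq:chain}. First block 2 is exchanged with $(S_2,Y_2)$, and then block 1 with $(S_1,Y_1)$. As the pilot we take least squares over $\Theta_s$ in the shared factor. It does not use $\varsigma$, and it satisfies $\|h\|^2=O_P(\varsigma^2D/m)$ uniformly. Indeed, in a regression block $\|Xh\|$ is at most $2\varsigma$ times the largest norm of a projection of $\varepsilon$ on the span of $2s$ columns. This is $O_P(\varsigma\sqrt D)$ by a union bound. By another union bound, $\|Xz\|\ge c\sqrt m\|z\|$ for all $2s$-sparse $z$, with probability tending to one. The same argument applies to $Y_2$, with $g_2I_n$ in place of $X$.

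The exchange is the invertible map $(S,V)\mapsto(S_i,Y_i)=(S,\,g_i\hat\beta+V)$, together with discarding or simulating $(u,M)$. It does not involve $\varsigma$ and it commutes with rescaling, so we may compute its error at $\varsigma=1$. By Lemma \ref{lem:law} and \eqref{eq:tv}, the error in either direction is at most
\[
C\,\E\min\big\{1,\ \|h\|+\sqrt m\|h\|^2+\|h\|\,|g_i-\sqrt{k_i}|\big\}.
\]
This tends to zero, because $g_i-\sqrt{k_i}=O_P(1)$.

Conversely, restrict the parameter to $\varsigma=1$ and $\beta\in\Theta_s(m^{-2/5})$. Given $Y$ from $\cG_m$, draw an independent $\hat\varsigma$ and output $(\hat\varsigma,\hat\varsigma Y)$. Since $\sqrt m\,|1-1/\hat\varsigma|\,\|\beta\|\to0$ in probability, \eqref{eq:tv} gives $\delta(\cG_m,\cG_m^*)\to0$ on this set. Equivalence then implies $\delta(\cG_m,\cR_m)\to0$ there, and Theorem \ref{thm:converse} gives $D=o(\sqrt m)$.
\end{proof}

\begin{remark}
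The asymptotic statements use the pilots only through the rate $\|h\|^2=O_P(\varsigma^2D/m)$. Apart from the pilots, the passage from regression to normal means costs four matrix-vector products. The square-root Slope attains this rate in polynomial time without knowing $s$ or $\varsigma$ \cite{BLT,Der}. The square-root Lasso, which is the first stage of the algorithm in \cite{TWST}, attains it with $s\log n$ in place of $D$ \cite{BCW}.
\end{remark}

\section{Conclusion}
In this paper, we compared Gaussian-design regression with the normal means model over all decision problems. Two gradient steps on the square-root loss convert the first model into the second at full precision when the effective dimension is $o(m^{2/3})$. We proved that this range cannot be extended, by any method or for any star-shaped parameter set. For sparse vectors, full equivalence holds exactly when $s\log(en/s)=o(m^{1/2})$, with or without knowledge of the noise level.

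Two questions remain open. We proved the necessity of $d=o(m^{1/2})$ only for sets that contain a large enough sparse or Euclidean ball, and we do not know whether it holds for every convex set. Our kernels also rely on a Gaussian design with known covariance, and we do not know the thresholds for other designs.

\section{Appendix}
This appendix contains the proofs of Lemmas \ref{lem:pilot}, \ref{lem:one}, \ref{lem:gap}, \ref{lem:matrix} and \ref{lem:scalar}.

\medskip
\noindent\textbf{Proof for Lemma \ref{lem:pilot}.}
\begin{proof}
Let $\epsilon=2\sqrt{d/m}\le1$, and let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\Theta$. By \eqref{eq:H}, for $\varrho\ge\epsilon$ the part of $\Theta$ in a ball of radius $\varrho$ is covered by $e^d$ balls of radius $\varrho/2$. Also, a ball of radius $2\epsilon$ contains at most $e^d$ points of $\mathcal N$. By iteration, a ball of radius $2\varrho$ contains at most $(4\varrho/\epsilon)^{2d}=(4m\varrho^2/d)^d$ points of $\mathcal N$.

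Let $\hat\beta$ minimize the residual norm over $\mathcal N$, and let it be arbitrary if no minimizer exists. Choose $\beta_0\in\mathcal N$ within $\epsilon$ of $\beta$, and consider a competitor $\beta_0+v$ with $\|v\|\ge4\epsilon$. In $\cR_k$ we can write $b-X\beta_0=\alpha Xv+e$, where $|\alpha|\le1/4$ and $e$ is independent of $Xv$, with independent centred normal entries of variance at most $2$. The competitor can fit as well as $\beta_0$ only if $\langle e,Xv\rangle\ge\|Xv\|^2/4$. This has probability at most
\[
\E e^{-\|Xv\|^2/64}=(1+\|v\|^2/32)^{-k/2}\le f(m\|v\|^2)^{-2},\qquad f(y):=\Big(1+\frac y{32m}\Big)^{m/16}.
\]
In $\cG_k$ the corresponding probability is at most $e^{-k\|v\|^2/32}$, which obeys the same bound.

For $y\le m$ we have $f(y)\ge e^{y/1024}$. So there is $C_1\ge1024$ such that $(4y/d)^d\le f(y)$ for $C_1d\le y\le m$. Set $C_0=4C_1$. The inequality persists for $y>m$, where $yf'(y)/f(y)\ge m/528\ge d$. Now fix $y\in[C_1d,m]$ and sum over the shells $4^jy\le m\|v\|^2<4^{j+1}y$. Since $f(4^{j+1}y)\ge f(4^jy)f(y)$, the probability that some competitor in these shells fits as well as $\beta_0$ is at most
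\[
\sum_{j\ge0}f(4^jy)^{-1}\le2e^{-y/1024}.
\]
Outside this event a minimizer exists, and $m\|\hat\beta-\beta\|^2\le(\sqrt y+2\sqrt d)^2\le4y$.
\end{proof}

\noindent\textbf{Proof for Lemma \ref{lem:one}.}
\begin{proof}
Note that $\tr\Gamma\le\epsilon^2$. Given the design row $x$, the response has variance $1+x^T\Gamma x$, and the Gaussian law maximizes entropy for a given variance. We use $\log(1+y)\le y-y^2/2+y^3/3$ and $\E(x^T\Gamma x)^3\le15(\tr\Gamma)^3$ to obtain
\[
\mathsf I_\nu(\cR_1)\le\tfrac12\E\log(1+x^T\Gamma x)\le\tfrac12\tr\Gamma-\tfrac14(\tr\Gamma)^2-\tfrac12\tr(\Gamma^2)+\tfrac52\epsilon^6 .
\]
Let $\bar\beta$ be the mean of $\nu$, and let $Q_\nu$ be the marginal law in $\cG_1$. Then
\[
\mathsf I_\nu(\cG_1)=\tfrac12\tr\Gamma-\KL\big(Q_\nu\,\|\,N(\bar\beta,I_n)\big).
\]
The last divergence is at most the chi-square divergence $\E e^{\langle\zeta,\zeta'\rangle}-1$, where $\zeta$ and $\zeta'$ are independent copies of $\beta-\bar\beta$. The variable $\langle\zeta,\zeta'\rangle$ has mean zero and second moment $\tr(\Gamma^2)\le\epsilon^4$, and it is bounded by $4\epsilon^2\le1$. Since $e^y\le1+y+y^2/2+|y|^3/2$ on $[-1,1]$, we get
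\[
\mathsf I_\nu(\cG_1)\ge\tfrac12\tr\Gamma-\tfrac12\tr(\Gamma^2)-2\epsilon^6 .
\]
Subtracting the two estimates gives the result.
\end{proof}

\noindent\textbf{Proof for Lemma \ref{lem:gap}.}
\begin{proof}
For $0\le k<m$, let $\Gamma_k$ be the posterior covariance in $\cR_k\otimes\cG_{m-k-1}$. The chain rule and Lemma \ref{lem:one}, applied to the posterior, give
\begin{equation}\label{eq:hybrid}
\mathsf I_\nu(\cR_k\otimes\cG_{m-k})-\mathsf I_\nu(\cR_{k+1}\otimes\cG_{m-k-1})\ge\tfrac14\E(\tr\Gamma_k)^2-5\epsilon^6 .
\end{equation}
Comparing with the law at the centre of the ball shows that the information in $\cR_k\otimes\cG_{m-k-1}$ is at most $m\epsilon^2/2\le d/16$. By Fano's inequality, the support point nearest to the posterior mean differs from $\beta$ with probability at least
\[
1-\frac{d/16+\log2}{d/2}\ge\frac12 .
\]
On that event the posterior mean is at distance at least $\epsilon/4$ from $\beta$. Hence $\E\,\tr\Gamma_k\ge\epsilon^2/32$, and the right side of \eqref{eq:hybrid} is at least $2^{-12}\epsilon^4-5\epsilon^6\ge2^{-13}\epsilon^4$. Summing over $k$ gives $\mathsf I_\nu(\cG_m)\ge\mathsf I_\nu(\cR_m)+2g$. Finally,
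\[
\mathsf I_\nu(\cG_m)-\mathsf I_\nu(\cG_t)\le\mathsf I_\nu(\cG_{m-t})\le(m-t)\epsilon^2/2=g . \qedhere
\]
\end{proof}

\noindent\textbf{Proof for Lemma \ref{lem:matrix}.}
\begin{proof}
For a standard Gaussian $N\times q$ matrix $G$, the values $\|Gz\|$ over unit vectors $z$ all lie within $\sqrt q+x$ of $\sqrt N$, except with probability $2e^{-x^2/2}$ \cite{DS}. Taking $G=M$ and $x=\sqrt n$, we obtain with probability tending to one that
\[
-4\sqrt{Nn}\,I_n\preceq M^TM-NI_n\preceq(4\sqrt{Nn}+4n)I_n .
\]
All diagonal entries of $M^TM$ are within $\sqrt{Nn}$ of $N$, except with probability $2n\exp(-c\min\{n,\sqrt{Nn}\})\to0$. This proves the first two bounds.

For the third, fix $J$ with $|J|=\min\{2s,n\}$. Write $M_j$ for the columns of $M$, and $M_J$ for the submatrix indexed by $J$. For $j\in J$, let $\Pi_j$ project onto the span of the earlier columns of $M_J$. Then
\[
\sum_{i,j\in J}A_{ij}^2\le\frac2N\|M_J\|^2\sum_{j\in J}\|\Pi_jM_j\|^2 .
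\]
By successive conditioning, the last sum is a chi-square variable with at most $2s^2$ degrees of freedom. It exceeds $4s^2$ with probability at most $e^{-cs^2}$. Also, $\|M_J\|^2>4N$ has probability at most $2e^{-cN}$ for large $N$. There are at most $n^{2s}\le e^{5s\log s}$ sets $J$, and $s\log s=o(\min\{s^2,N\})$. A union bound completes the proof.
\end{proof}

\noindent\textbf{Proof for Lemma \ref{lem:scalar}.}
\begin{proof}
Put $\mu=a\sqrt m$ and $\ell_\pm=\exp(\pm\mu\sqrt m\,Y_j-\mu^2/2)$. The density of $Y_j$ relative to $N(0,1/m)$ is $f=1-p+p(\ell_++\ell_-)/2\ge1/2$, and
\[
\eta_j=\frac{ap(\ell_+-\ell_-)}{2f},\qquad\pi_j=\frac{p(\ell_++\ell_-)}{2f}.
\]
Under $N(0,1/m)$ we have $\E(\ell_+-\ell_-)^2=4\sinh\mu^2$. By the convexity of $\sinh$ on $[0,\infty)$, for large $m$,
\[
\psi\le2rp\sinh\mu^2\le r\mu^2/\log(1/p)=o(r).
\]
The identity $\E\eta_j\beta_j=\E\eta_j^2$ gives the stated mean. For $q\ge1$ we have $\E[\ell_\pm^q\mid\beta_j]\le e^{q(q+1)\mu^2/2}$. By independence of the coordinates, the variance is therefore at most
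\[
n\big(2\E\eta_1^4+8\E\eta_1^2\beta_1^2\big)\le Cna^4p^3e^{10\mu^2}=C\,\frac{r^2}n\,pe^{10\mu^2},
\]
and $pe^{10\mu^2}\le1$ for large $m$.

The sum $\sum_j\pi_j$ has mean $np$ and variance at most $np$, which gives its bound. Finally, $\max_j\sqrt m|Y_j|\le\mu+2\sqrt{\log n}$ with probability tending to one. Since $\mu^2=o(\log n)$, on this event $\max_j\pi_j\le2p\exp(\mu^2+2\mu\sqrt{\log n})=pn^{o(1)}$.
\end{proof}

\end{document}
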